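# The VC dimension of DAGs as predictors of conditional independences is n(n−1)/2 + O(1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed acyclic graph (DAG) predicts, by d-separation, the outcome of every test of whether two variables are independent given a set of others. Janzing (2018) bounded the VC dimension of these predictors on $n$ variables by $\binom n2+n\log_2 n$. The first term pays for the arrows and the second for the causal order. We show that the second term can be replaced by an absolute constant. For DAGs without hidden variables and conditioning sets of arbitrary size, the VC dimension equals $\binom n2+\kappa$ for all large $n$, where $\kappa\ge0$ is a fixed integer that we do not determine.

Counting models cannot give this result, because the logarithm of the number of Markov equivalence classes does contain the term $n\log_2 n$. We prove instead that, for any family of at least $\binom n2$ tests, a bounded number of causal orders explains everything that DAGs can explain, up to an arbitrarily small fraction of all conceivable outcome patterns.

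## 1 Introduction

Janzing (2018) proposed to judge a causal model by how well it predicts statistical tests on variables that were never observed together. A class of causal models then becomes a class of classifiers, whose VC dimension controls how many data sets are needed. His main example is the class of all DAGs on $n$ variables, used to predict conditional independences. With $N:=\binom n2$, his Lemma 1 bounds its VC dimension by

$$h_n\le N+n\log_2 n. \tag{1}$$

The bound is restated by Janzing, Faller and Vankadara (2023), and we know of no later improvement. Related work concerns other quantities, such as the capacity of Bayesian networks as density models (Janzing and Herrmann, 2003) or the number of tests that discovery algorithms need (Franquesa Monés, Zhang and Uhler, 2026).

**The price of an unknown causal order.** If the causal order is known, the VC dimension is exactly $N$. The gap in (1) thus asks how much capacity is added by the freedom to choose causal directions. Counting suggests that (1) is nearly right. There are $n!\,2^{N-\Theta(n)}$ DAGs (Robinson, 1973; Stanley, 1973), and the number of Markov equivalence classes is smaller only by a bounded factor (Schmid and Sly, 2022). DAGs therefore define $2^{N+n\log_2 n-O(n)}$ different predictors.

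**Results.** Nevertheless, Theorem 10 states that

$$N\le h_n\le N+O(1),$$

and that $h_n-N$ is eventually constant. It follows from Theorem 9: for any $h\ge N$ tests and any integer $k\ge1$, some $2^k$ orders explain all outcome patterns that DAGs explain, with $O(k^{-1/20})2^h$ exceptions. Neither bound on the error depends on $n$. As in (1), there are no hidden variables, and each test concerns two single variables and an arbitrary conditioning set.

**Idea of the proof.** We use the incompressibility method (Li and Vitányi, 2008) to improve a description of the causal order repeatedly:

$$
\begin{array}{c}
\text{a typical pattern is explained by an order described with } k \text{ bits}\\
\downarrow\\
\text{almost every test reads one arrow into one of its two variables}\\
\downarrow\\
\text{one fixed list of tests tells parents from children at almost every node}\\
\downarrow\\
\text{the pattern is explained by an order described with } k/2 \text{ bits}
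\end{array}
$$

Section 2 gives the lower bound and illustrates the difficulty, and Section 3 sets up the formalism. Sections 4 and 5 establish the first step of the scheme, and Section 6 the other two. Section 7 derives the theorems.

## 2 Why the causal order could matter

Number the variables along a causal order and write $[d]=\{1,\dots,d\}$.

**Example 1 (aligned tests).** For $c<d$, call the test of $c\perp d\mid[d]\setminus\{c,d\}$ *aligned*. It reports dependence exactly if $c\to d$ is present. This is the usual construction of a DAG from an order (Pearl, 1988). The $N$ aligned tests are thus shattered, so $h_n\ge N$.

A larger family must test some pair twice. It must then leave another pair untested if it is to be shattered. Otherwise, let one of the two repeated tests report dependence and all remaining tests independence. This forces the DAG to be empty, which is a contradiction. Untested pairs can, however, be observed indirectly.

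**Example 2 (reading an arrow through a hole).** Let $a,c<d$ have a common child before $d$, and let $a\not\to d$. Then the test of $a\perp d\mid[d]\setminus\{a,c,d\}$ reports dependence exactly if $c\to d$. Varying the omitted node $c$ gives many informative tests on the same pair.

**Example 3 (a test whose role depends on the DAG).** Let $a,d$ be the last two nodes and non-adjacent. Let two other nodes $c,c'$ have a common child before them, and condition on everything except $a,d,c,c'$. If $c'$ is a parent of $a$ but not of $d$, the test of $a$ against $d$ reads $c\to d$. If $c'$ is a parent of $d$ but not of $a$, it reads $c\to a$.

A small configuration of this kind that gained one bit, and could be repeated along the order, would give $h_n\ge N+\Omega(n)$. We have to exclude all such gains.

## 3 The formal setting

### 3.1 Tests and patterns

Let $V$ be a set of $n$ variables. Logarithms are binary, and all implied constants are absolute.

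**Definition 1 (tests and patterns).** A *test* consists of an unordered pair of distinct *endpoints* $a,b$ and a set $S\subseteq V\setminus\{a,b\}$. Its *support* is $W=S\cup\{a,b\}$. Its *outcome* in a DAG is $0$ if $S$ d-separates $a$ and $b$, and $1$ otherwise.

A *pattern* on a set $\mathcal Q$ of tests is an element of $\{0,1\}^{\mathcal Q}$. A DAG *explains* its pattern of outcomes, and an order explains a pattern if some DAG with this topological order does. The VC dimension $h_n$ is the largest size of a set $\mathcal Q$ all of whose patterns are explained by DAGs.

We use the moralization criterion of Lauritzen et al. (1990). Let $\mathrm{An}$ consist of $W$ and its ancestors, and let the *family* of $z$ consist of $z$ and its parents. Let $H$ be the graph on $\mathrm{An}\setminus S$ that joins two nodes if both lie in the family of some $z\in\mathrm{An}$. The outcome is $1$ if and only if $a$ and $b$ are connected in $H$.

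### 3.2 Typical patterns

Let $K(x\mid y)$ denote prefix Kolmogorov complexity. We need only its elementary properties:

- At most $2^\ell$ objects have complexity at most $\ell$.
- Descriptions can be concatenated, and applying a fixed algorithm adds $O(1)$ bits.
- A positive integer $j$ takes $O(\log(j+1))$ bits.
- An element of a known finite set $E$ takes $\log|E|+O(1)$ bits.

Until the end of Section 6, fix a set $\mathcal Q$ of $h\ge N$ tests, an integer $k$ exceeding a sufficiently large absolute constant, and a set $\Pi$ of at most $2^k$ orders.

**Definition 2 (typical pattern, cost).** A pattern $A$ is *typical* if an order in $\Pi$ explains it and $K(A\mid n,\mathcal Q,\Pi,k)\ge h-k$. For each typical $A$, fix such an order $\pi$ and a corresponding DAG $G$. An object *has cost* $s$ if its complexity given $n,\mathcal Q,\Pi,k,\pi$ is at most $s$.

At most $2^{h-k}$ patterns explained by $\Pi$ are not typical. When considering one typical pattern, we name the nodes by their positions in $\pi$. The *head* of a pair of nodes is its later node. In Sections 3–5, probabilities refer to independent fair coins for the $N$ possible arrows, or for the $h$ outcomes.

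**Lemma 1 (arrows and outcomes resemble coin tosses).**

(a) *An event of cost $s$ that is satisfied by $G$, or by $A$, has probability at least $2^{-O(k+s)}$.*

(b) *Consider a list of cost $s$ of implications $\alpha_j\Rightarrow\beta_j$, $j\le r$, that hold for $(G,A)$. Suppose that the $\alpha_j$ depend on disjoint sets of arrows, the $\beta_j$ depend on disjoint sets of outcomes, and $\Pr(\alpha_j)\ge\Pr(\beta_j)+1/16$. Then $r=O(k+s)$.*

(c) *A list of cost $s$ of distinct tests with their outcomes has length $O(k+s)$. Every test with support in $[m]$ has cost $O(\log(m+k))$.*

*Proof.* (a) We can describe $A$ by $\pi$, the event $E$, and the index of $G$ or $A$ in $E$. As $N\le h$, this gives $h-k\le k+s+h+\log\Pr(E)+O(1)$.

(b) Either the number of true $\alpha_j$ is at least $r/32$ below its mean, or the number of true $\beta_j$ is at least $r/32$ above its mean. By Hoeffding's inequality, each of these events has probability at most $e^{-r/512}$. Apply (a).

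(c) The first claim follows from (a). The arrows inside $[m]$ determine the outcomes of all tests supported there, so there are $O(m^2+k)$ such tests. ∎

Call a triple $u\le v<w$ *linked* if some $z$ satisfies $u\to z$, $v\to z$ and $z\to w$. Its *gap* is $w-v$. Put $\Delta_w:=C_0(k+\log w)$, where $C_0$ is a large constant.

**Definition 3 (frame).** A *frame* $(m,\Delta,X)$, with $m\le n$ and $X\subseteq[m]$, is such that all triples in $[m]\setminus X$ with gap greater than $\Delta$ are linked.

**Lemma 2 (existence of frames).** *For every $m\le n$, $(m,\Delta_m,\emptyset)$ is a frame. If also $m\le k^6$ and $\Delta\ge k^{1/4}$, there is a frame $(m,\Delta,X)$ with $|X|=O(k/\Delta)$.*

*Proof.* A triple in $[m]$ has cost $O(\log m)$. If its gap is $g$, it is unlinked with probability at most $(7/8)^{g-1}$. Lemma 1(a) gives the first claim.

For the second, let $X$ be the union of a maximal collection of node-disjoint unlinked triples with gap greater than $\Delta$, and let $r$ be their number. Each arrow is relevant to at most two of them. For events depending on independent variables, with each variable used at most twice, Finner's (1992) inequality gives $\Pr(\bigcap E_j)\le\prod\Pr(E_j)^{1/2}$. Lemma 1(a) now yields $r\Delta=O(k+r\log k)$, so $r=O(k/\Delta)$. ∎

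## 4 What a single test can see

### 4.1 A normal form

Fix a frame. Call a pair in $[m]$ *long* if both nodes are outside $X$ and more than $\Delta$ apart, and *local* otherwise. The earlier node of a long pair is always an ancestor of the later one. The local arrows therefore determine the ancestor relation on $[m]$.

For a test with $W\subseteq[m]$, define its *top* $t:=\max(\mathrm{An}\setminus X)$, with $\max\emptyset=0$, and put

$$L:=\{c: c<t-\Delta,\ c\notin X\cup S\}.$$

By the frame property, $L$ is contained in $\mathrm{An}$ and is a clique of $H$. Moreover,

$$c\to z\text{ long},\quad z\in\mathrm{An},\quad c\notin S\qquad\Longrightarrow\qquad c\in L. \tag{2}$$

The *local family* of $z$ consists of $z$ and its parents along local arrows. Define $H_0\subseteq H$ by using local families only and adding the clique on $L$. For an endpoint $x$, let $U_x$ be its component in $H_0$, and put

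$$R_x:=\{z\in\mathrm{An}:\text{the local family of }z\text{ meets }U_x\},\qquad E_x:=\{\text{long }(c,z)\in L\times R_x:\ c<z\}.$$

Note that $U_x\subseteq R_x$.

**Lemma 3 (normal form).** *If $U_a=U_b$, the outcome is $1$. Otherwise $E_a$ and $E_b$ are disjoint, and the outcome is*

$$\bigwedge_{x\in\{a,b\}:\ U_x\cap L=\emptyset}\ \ \bigvee_{(c,z)\in E_x}[c\to z]. \tag{3}$$

*If $X=\emptyset$, call $[t-\Delta,t]$ the window of the test. The formula is then determined by the local arrows with head in the window, and all its pairs have their heads in the window.*

*Proof.* By (2), each edge of $H$ outside $H_0$ comes from a long arrow $c\to z$ with $c\in L$, and joins $c$ to a member of the local family of $z$. Distinct components of $H_0$ can thus be connected only through $L$. A component $U_x$ disjoint from $L$ is attached to $L$ exactly if $E_x$ contains an arrow. No local family meets two components, which gives disjointness.

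If $X=\emptyset$, then $t=\max W$. All nodes below the window are in $\mathrm{An}$ and have their families in $L\cup S$. Local arrows within the window decide which of its nodes are in $\mathrm{An}$. If $U_x\cap L=\emptyset$, then $U_x$, and hence $R_x$, lies in the window. ∎

Applying this to the frame $(w,\Delta_w,\emptyset)$ shows:

$$\text{the outcome of a test with }\max W=w\text{ is determined by the arrows with head in }[w-\Delta_w,w]. \tag{4}$$

**Lemma 4 (shape of the supports).** *Let $C_1$ be a sufficiently large constant.*

(a) *For each integer $p\ge1$, all but $O(k+\log p)$ tests with $|W|\le10p$ satisfy $\max W\le C_1(p+k)$.*

(b) *In the frame $(m,\Delta,\emptyset)$ with $\Delta=\Delta_m$, the windows of the non-aligned tests supported in $[m]$ cover $O(\Delta^2)$ positions.*

*Proof.* (a) Let $w=\max W>C_1(p+k)$, and use the frame $(w,\Delta_w,\emptyset)$. At least $w/4$ nodes below $w/2$ lie outside $W$, and they all belong to $L$. The event that a given endpoint is adjacent to none of them has cost $O(\log w)$ and probability at most $2^{-w/4}$. Lemma 1(a) excludes it. All these tests thus have outcome $1$, and Lemma 1(c) applies.

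(b) Greedily choose a maximal set of non-aligned tests with disjoint windows. Consider one of them, with endpoints $a<b$. If $b$ is below the window, then $a,b\in L$ and the outcome is $1$.

Otherwise, since $W\ne[b]$, there is a node $z$ with either $z<b$ and $z\notin W$, or $z>b$ and $z\in W$. The outcome is $1$ whenever $a,b$ are adjacent or both are adjacent to $z$. If $a$ and $z$ are both below the window, they lie in $L$, and their adjacency is not needed.

In every case, outcome $1$ is implied by an event of probability at least $5/8$ on arrows with head in the window. By Lemma 1(b), we have chosen $O(k+\log m)=O(\Delta)$ tests. Every other window meets one of theirs. ∎

### 4.2 One pair for each test

Call the disjunctions in (3) *clauses*. The next lemma exposes a few arrows so that the others can be treated as fair coins. This idea is familiar from bit-fixing arguments in complexity theory (e.g. Unruh, 2007).

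**Lemma 5 (reduction to single pairs).** *Suppose that a set of tests, together with formulas giving their outcomes in $G$, has cost $O(s)$, where $s\ge k$. Let each formula be constant or a conjunction of at most two disjoint clauses. Then there is a set $F$ of $O(s)$ pairs such that all but $O(s)$ of the tests have a clause consisting of one pair $e\notin F$ and otherwise only of non-adjacent pairs in $F$. The pairs $e$ can be chosen distinct for distinct tests.*

*Proof.* Start with $F=\emptyset$. Whenever pairs enter $F$, record which are arrows. Then delete the clauses that have become true, and remove the pairs from the other clauses. Discard tests whose formula is constant. We will take four steps, each adding $O(s)$ bits, so Lemma 1(c) bounds these discards by $O(s)$.

*Step 1.* Greedily choose a maximal collection of tests, together with two pairs from each of their clauses, such that all chosen pairs are distinct. If each of a test's chosen two-sets contains an arrow, its outcome is $1$. This premise has probability at least $9/16$, so the collection has size $O(s)$ by Lemma 1(b). Discard it and put its chosen pairs into $F$. By maximality, each remaining test has a one-element clause or has just lost a clause.

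*Step 2.* Each test with a one-element clause designates one such clause. If two tests designate the same pair, absence of that arrow forces both outcomes to be $0$. The two probabilities are $1/2$ and $1/4$, so only $O(s)$ pairs are designated more than once. Put them into $F$.

Call a test *settled* if it has a designated pair outside $F$. Every remaining unsettled test has lost a clause, and so has only one left.

Repeat both steps, keeping existing designations whose pair is outside $F$. Each previously unsettled test is now settled or discarded. A previously settled test stays settled unless its pair has entered $F$. This affects at most $|F|$ tests, which we discard. ∎

## 5 Most tests read an arrow into an endpoint

To obtain bounds free of $n$, we treat tests of different sizes separately. A *scale* is a power of two $p$ with $k^{9/10}\le p<n$. We use the following parameters:

| | $m$ | $\Delta$ | $\mu$ | $s$ |
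|---|---|---|---|---|
| *small* scale, $p\le k^5$ | $\min(n,k^6)$ | $k^{1/2}$ | $k^{1/4}$ | $(p+k)k^{1/2}$ |
| *large* scale, $p>k^5$ | $\min(n,10C_1p)$ | $\Delta_m$ | $\Delta_m$ | $\Delta_m^3$ |

They satisfy $\mu s=o(p^2)$ uniformly in $p$ as $k\to\infty$, and

$$\sum_{p\text{ small}}\frac{\mu s}{p}=O(k^{17/20}),\qquad\sum_{p\text{ large}}\frac{\mu s}{p}=O(k^{-1}),\qquad\sum_p\frac\mu p=O(k^{-1/2}). \tag{5}$$

**Lemma 6 (readers).** *For each typical pattern and each scale $p$, there are a set $F$ of $O(s)$ pairs and a set of tests, called readers, that are assigned distinct pairs $(c,d)$. We say that the test reads $(c,d)$, has hole $c$ and owner $d$, and we put $W^+:=W\cup\{c\}$. The following hold.*

- **(R1)** *The owner $d$ is an endpoint, $c<d$ and $c\notin S$. All parents of $d$ are in $S\cup\{c\}$, and no proper descendant of $d$ is in $W$.*
- **(R2)** *The distortion $|W^+\mathbin\triangle[d]|$ is at most $\mu$. Only $O(s)$ nodes own a reader of positive distortion.*
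- **(R3)** *If $d>p/2$, then $(c',d)\in F$ for every $c'\le p/4$ outside $S\cup\{c\}$.*
- **(R4)** *All but $O(\mu s)$ pairs with head in $(p/16,10p]$ are read. All but $O(\mu s)$ tests with $p/16<|W|\le10p$ are readers.*

*Proof.* Take frames $(m,\Delta,X)$ and $(m,\mu,X')$ from Lemma 2, with $X=X'=\emptyset$ at a large scale. Normal forms refer to the first frame.

**A block of tests.** We find an interval $I$ of positions, with maximum $P=O(p+k)$, and a set $\mathcal Q_I$ of tests with two properties:

1. The set $\mathcal Q_I$ and its formulas have cost $O(s)$, and all pairs in these formulas have their heads in $I$.
2. All other outcomes are determined by the arrows with head outside $I$ and $O(s)$ further bits.

At a large scale, let $I=(l,P]$ with $l\in[p/32,p/16]$. Take $P=n$ if $n\le4C_1p$, and $P\in[2C_1p,4C_1p]$ otherwise. By Lemma 4(b), we can choose $l$ and $P$ so that each window of a non-aligned test supported in $[m]$ is inside $I$ or disjoint from it. Let $\mathcal Q_I$ consist of the tests with $\max W\in I$. Give aligned tests the one-pair formula of Example 1, and the others their normal form. The latter are determined by $O(\Delta^3)$ local arrows, which proves property 1. Property 2 follows from Lemma 3 and (4).

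At a small scale, let $I=[P]$ with $P=\min(n,C_1(p+k))$. Let $\mathcal Q_I$ consist of the tests supported in $[m]$ with top at most $P$, all in normal form. For property 1, record $X$, which of its nodes have an ancestor outside $[P]\cup X$, and the local arrows inside $[P]\cup X$. This takes $O(s)$ bits, because $|X|=O(\sqrt k)$.

For property 2 at a small scale, record also the arrows with head in $(P-\Delta,P]$. For each pair in $[P]$ meeting $X$, record whether it lies in the family of some $z\le P-\Delta$ outside $X$. This is again $O(s)$ bits. For a test supported in $[m]$ with top above $P$, all these $z$ lie in $\mathrm{An}$. The edges that they contribute to $H$ are either recorded or inside $L$. The set $\mathrm{An}$ and all other families are known, so $H$ is known. Tests not supported in $[m]$ are covered by (4).

**Counting.** Let $N_I$ be the number of pairs with head in $I$. By property 2, $A$ has a description of $N-N_I+|\mathcal Q_I|+O(s)$ bits. Since $A$ is typical and $h\ge N$, we get $|\mathcal Q_I|\ge N_I-O(s)$.

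Lemma 5 assigns distinct pairs with head in $I$ to all but $O(s)$ tests of $\mathcal Q_I$. Thus only $O(s)$ of the $N_I$ pairs are unassigned. By Lemma 4(a), (R4) will hold provided that we discard only $O(\mu s)$ further tests.

**Direct tests.** Aligned tests at a large scale satisfy (R1) and (R3), and have distortion zero. Consider any other test. Let $E_x$ be its clause from Lemma 5 and $(c,d)$ its pair. Call it *direct* if $R_x=\{d\}$.

For a direct test, $x=d$ and $U_x=\{d\}$. All local parents of $d$ are therefore in $S$. A parent along a long arrow that is outside $S$ gives an arrow in $E_x$, so it equals $c$. A child in $\mathrm{An}$ along a local arrow would belong to $R_x$, and one along a long arrow would put $d$ into $L$ by (2). This proves (R1).

If $c'$ is as in (R3) and $c'\notin X$, then $(c',d)\in E_x$ and hence $(c',d)\in F$. At the end of the proof we add to $F$ the $O(s)$ pairs in $[P]$ that meet $X$. This gives (R3).

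**Few tests are indirect.** If $R_x\ne\{d\}$, there is a local arrow between $d$ and some $z\in R_x$ of one of two types:

$$\text{(i)}\ \ z\to d\text{ with }z\in U_x,\qquad\qquad\text{(ii)}\ \ d\to z\text{ with }d\in U_x.$$

Indeed, if (i) fails, then $d\in U_x$ and all local parents of $d$ are in $S$. If (ii) fails too, then $U_x=R_x=\{d\}$.

Among the indirect tests, $O(P|X'|)=O(\mu s)$ have $c$ or $d$ in $X'$. Another $O(s)$ have $d\le c+2\Delta$, where we use Lemma 4(b) at large scales. For all others, either $z\in X$, or $(c,z)$ is long and so belongs to $E_x\cap F$. There are therefore $O(s)$ possibilities for $(c,z)$.

We claim that each $(c,z)$ and each type account for at most $\mu+1$ of these tests. Otherwise two of them have pairs $(c,d)$ and $(c,d')$ with $d'>d+\mu$. The second frame provides a node $y$ with $c\to y$, $d\to y$ and $y\to d'$.

For type (i), consider the test with pair $(c,d')$. Then $d\in\mathrm{An}$, and $d$ has the local parent $z\in U_x$. Hence $(c,d)\in E_x$, which forces $(c,d)\in F$. But assigned pairs are outside $F$.

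For type (ii), consider the test with pair $(c,d)$. Since $y\to d'\to z$, we have $y\in\mathrm{An}$. As $d\notin L\cup S$, the arrow $d\to y$ is local by (2), so $y\in R_x$. If $c\to y$ is local, then $c\in U_x\cap L$. If it is long, then $E_x$ contains an arrow other than $(c,d)$. Both are impossible.

So there are $O(\mu s)$ indirect tests, and we discard them.

**Distortion.** By (R1), no node in $W^+\mathbin\triangle[d]$ is adjacent to $d$. Suppose that $r$ different nodes own tests of distortion greater than $\mu$. These tests exhibit at least $r\mu/2$ non-adjacent pairs at cost $O(r\log(m+k))$. By Lemma 1(a),

$$r\mu=O\big(k+r\log(m+k)\big).$$

At a small scale, $r=O(k^{3/4})$, and we discard the at most $rP=O(\mu s)$ tests that these nodes own. At a large scale, $r=0$ because $C_0$ is large.

Finally, there are at most $P=O(s)$ owners at a small scale. At a large scale, owners of distorted readers lie in the windows of Lemma 4(b). This proves (R2). ∎

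## 6 Recovering a causal order from the tests

### 6.1 One list of tests for most patterns

By (R1), a reader tells the parents of its owner from its children. We need one reader per node, chosen almost independently of the pattern. Call a test together with a hole a *slot*, and call $|W^+|$ its *size*. Put $\sigma:=k^{9/10}\log^2k$.

**Lemma 7 (common slots).** *There is a set $\Lambda_0$ of slots in which distinct slots with the same endpoints have different sets $W^+$, and which has the following property. For all but $O(k^{-1/20})2^h$ typical patterns, there are $\Lambda\subseteq\Lambda_0$, $B\subseteq V$, and a bijection $\Lambda\to V\setminus B$ assigning owners that satisfy (R1), such that*

$$K(\Lambda,B,\pi|_B\mid y)=O(\sigma),\qquad y:=(n,\mathcal Q,k,\Lambda_0).$$

*Here nodes are described by their original names, and $\pi|_B$ is the order induced on $B$.*

*Proof.* We may assume that there is a typical pattern. Fix one, $A_0$, with order $\pi_0$. For each scale $p$, choose $c_p$ uniformly among the first $p/8$ nodes of $\pi_0$. For each power of two $p$, choose an integer $b_p$ uniformly in $(p,2p]$. Make all choices independently.

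For a typical $A$, let $\Lambda_A$ contain, for each scale $p$, the readers at that scale with hole $c_p$ and size in $J_p:=(b_p,b_{2p}]$. Put $\Lambda_0:=\Lambda_{A_0}$. Slots of one scale have the same hole, and slots of different scales have different sizes. This gives the assertion about $W^+$.

**The holes are early in both orders.** Fix $A$ and $p$. By (R2), (R4) and $\mu s=o(p^2)$, some reader for $A_0$ whose owner has $\pi_0$-position in $(p/6,p/5]$ is also a reader for $A$. Its support differs in at most $\mu+1$ nodes from an initial segment of each order. Hence all but $2\mu+2$ of the first $p/8$ nodes of $\pi_0$ are among the first $p/4$ nodes of $\pi$.

By (5), with probability $1-O(k^{-1/2})$ every $c_p$ is among the first $p/4$ nodes of $\pi$. The expectations below are restricted to this event.

**Defects.** A *defect* of $A$ at scale $p$ is any of the following:

1. a node $d\in(p,4p]$ for which $(c_p,d)$ is not read;
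2. a node $d$ that owns a reader for which exactly one of $d$ and $|W^+|$ lies in $J_p$;
3. a slot of this scale in $\Lambda_A\mathbin\triangle\Lambda_0$.

The expected number of each kind is $O(\mu s/p)$. For the first kind this follows from (R4). For the second, (R2) leaves $O(s)$ candidates, each of which must be within $\mu$ of $b_p$ or $b_{2p}$.

For the third kind, consider readers for $A_0$ of size in $(p,4p]$ whose hole $c$ is among the first $p/4$ nodes of $\pi$. Only $O(\mu s)$ of them are not readers for $A$. If one is a reader for $A$ with a different hole and with owner $d$, then $(c,d)\in F$ by (R3). Given $(c,d)$, (R2) leaves $O(\mu)$ choices for its owner under $A_0$, and this owner and $c$ determine the test. Thus only $O(\mu s)$ of these tests fail to be readers for $A$ with the same hole. Each is selected with probability at most $8/p$. The same argument applies with $A$ and $A_0$ exchanged.

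By (5) and Markov's inequality, with probability $1-O(k^{-1/20})$ all holes are early, large scales have no defects, and small scales have at most $k^{9/10}$ in total. Fix the random choices so that this holds for all but $O(k^{-1/20})2^h$ typical patterns. Let $A$ be a pattern for which it holds.

**The description.** Let $B$ consist of the nodes preceding the first interval $J_p$, the nodes that are defects, and the owners under $A$ of slots that are defects. If there is no scale, let $B=V$. Then $|B|=O(k^{9/10})$, and all positions in $B$ are $O(k^5)$.

A node $d\notin B$ owns exactly one slot of $\Lambda_A$, namely the reader of $(c_p,d)$ for the scale with $d\in J_p$. This slot lies in $\Lambda_0$. Let $\Lambda$ be the set of these slots.

Each slot in $\Lambda_0\setminus\Lambda$ is a defect or is owned under $A$ by a node of $B$. There are thus $O(k^{9/10}\log k)$ of them, all of size $O(k^5)$. Since $\Lambda_0$ has $O(p)$ slots of scale $p$, each is specified by $O(\log k)$ bits.

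It remains to name the nodes of $B$, in order, with $O(\log k)$ bits each. This is immediate if $n\le k^7$. Otherwise, by (R2), some node in $[k^6,2k^6]$ owns a slot of distortion zero. We specify this slot with $O(\log k)$ bits. Its set $W^+$ is an initial segment of $\pi$ containing $B$, and we name the nodes by their indices in that set. ∎

### 6.2 Ambiguous tests cost more than they gain

The slots need not determine their owners, as Example 3 suggests. We show that each bit of ambiguity removes more than one bit of freedom from the skeleton.

**Lemma 8 (a shorter description of an order).** *If $A$ satisfies the conclusion of Lemma 7 and $K(A\mid y)\ge h-\sigma$, then $G$ has a topological order $\pi'$ with $K(\pi'\mid y)=O(\sigma\log k)$.*

*Proof.* All descriptions are now conditional on $y$. Probabilities refer to a uniformly random undirected graph on $V$.

**Owners determine directions.** Suppose that $d$ owns a slot. By (R1), an arrow between $d$ and $z$ points to $d$ if $z\in W^+$, and away from $d$ otherwise. Orient each pair not contained in $B$ by this rule, applied to its first node outside $B$ in a fixed numbering of $V$. Orient pairs in $B$ by $\pi|_B$. This defines a tournament $T$ containing $G$. Together, $T$ and the skeleton of $G$ determine $A$.

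**Describing the owners.** Form a multigraph on $V\setminus B$ with one edge per slot. The edge joins those endpoints that are neither the hole nor in $B$, and it is a loop if there is only one. Ownership assigns edges bijectively to incident nodes. Each component therefore has as many edges as nodes, and so has exactly one cycle. It admits one such assignment if the cycle is a loop, and two otherwise. Let $\gamma$ be the number of components of the second kind. Then $\gamma$ bits determine all owners.

By (R1), the ends of an edge that is not a loop are non-adjacent in $G$. Each of the $\gamma$ components with at least three nodes thus exhibits two non-adjacent pairs.

Each of the others consists of two non-adjacent nodes $a,d$ and two slots. Choose a node $z$ that lies in exactly one of their sets $W^+$. Say that this is the slot owned by $d$. If $z$ were adjacent to both nodes, the rule above would give $a\to z\to d$. Then the support of the slot owned by $a$ would contain the descendant $d$, contrary to (R1). So $z$ is not adjacent to both, whichever assignment is the true one.

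This condition has probability $3/4$ and involves no pair inside a component. It shares a pair with at most one other such condition, namely that of the component containing $z$. We can keep at least half of these conditions with disjoint pairs. The skeleton therefore satisfies an event, computable from $\Lambda$ and $B$, of probability at most $2^{-\gamma}(3/4)^{\gamma/2}$. Consequently,

$$N-\sigma\le K(A\mid y)\le O(\sigma)+\gamma+\Big(N-\gamma-\frac\gamma2\log\frac43\Big).$$

Hence $\gamma=O(\sigma)$, and $T$ has a description of $O(\sigma)$ bits. As in Lemma 1(a), it follows that

$$\text{an event described by }O(\sigma)\text{ bits and satisfied by the skeleton has probability at least }2^{-O(\sigma)}. \tag{6}$$

**From the tournament to an order.** Greedily choose a maximal set of arc-disjoint cyclic triangles in $T$. None is fully present in $G$, so there are $O(\sigma)$ of them by (6). Let $Z$ be their node set. Record which of their arcs are in $G$, and delete the others from $T$. This gives a digraph $T'\supseteq G$.

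Suppose that $z\notin Z$ lies on a directed cycle of $T'$. Since $z$ is adjacent in $T'$ to every other node, the cycle contains an arc $u\to v$ with $z\to u$ and $v\to z$. By maximality, $u\to v$ belongs to a chosen triangle. It was not deleted, so it is in $G$. Thus $z$ is not adjacent in $G$ to both $u$ and $v$.

For each such $z$, a suitable arc $u\to v$ can be computed from the recorded information. Since $u,v\in Z$, different $z$ give independent conditions of probability $3/4$. By (6), only $O(\sigma)$ nodes lie on directed cycles of $T'$.

Sort the strongly connected components of $T'$ topologically by a fixed algorithm, and order each of them internally as in $\pi$. This is a topological order of $G$, and it takes $O(\sigma\log\sigma)$ further bits. ∎

## 7 Capacity of the class of all DAGs

**Theorem 9 (few causal orders suffice).** *There is an absolute constant $C$ with the following property. For every $n$, every set $\mathcal Q$ of $h\ge\binom n2$ tests on $n$ variables, and every integer $k\ge1$, some set of at most $2^k$ orders explains all patterns on $\mathcal Q$ that are explained by DAGs, with at most $Ck^{-1/20}2^h$ exceptions.*

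*Proof.* By enlarging $C$, we may assume that $k$ is large. Given a set $\Pi$ of at most $2^k$ orders, take $y$ from Lemma 7. Let $\Pi'$ consist of the orders with $K(\pi'\mid y)\le k/2$, so that $|\Pi'|\le2^{k/2}$.

Since $\sigma\log k=o(k)$, Lemma 8 shows that $\Pi'$ explains every pattern explained by $\Pi$, except for

- at most $2^{h-k}$ patterns that are not typical,
- the $O(k^{-1/20})2^h$ exceptions in Lemma 7,
- at most $2^{h-\sigma}$ patterns with $K(A\mid y)<h-\sigma$.

Now choose $j$ with $2^jk\ge\log n!$ and start from the set of all orders. Apply this reduction with the parameters $2^jk,2^{j-1}k,\dots,2k$. The bounds on the losses form a geometric series with sum $O(k^{-1/20})2^h$. ∎

**Theorem 10 (VC dimension of DAGs up to a constant).** *For $t\ge1$, DAGs on $n$ variables explain at most a fraction $O(t^{-1/20})$ of the patterns on any $\binom n2+t$ tests. There is an integer $\kappa\ge0$ such that*

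$$\binom n2\le h_n\le\binom n2+\kappa\qquad\text{for all }n,$$

*with equality on the right for all sufficiently large $n$.*

*Proof.* One order explains at most $2^N$ patterns. Theorem 9 with $k=\lceil t/2\rceil$ thus bounds the explained fraction by $2^{k-t}+Ck^{-1/20}=O(t^{-1/20})$. This is below $1$ once $t$ exceeds an absolute constant, so $h_n-\binom n2$ is bounded. It is non-negative by Example 1.

Given a shattered set of tests on $V$, add a new last node $v$ and the $n$ tests of $c\perp v\mid V\setminus\{c\}$. These read the parents of $v$, and the old outcomes do not change. Hence $h_{n+1}\ge h_n+n$. The integer sequence $h_n-\binom n2$ is non-decreasing and bounded, so it is eventually constant. ∎

## 8 Conclusions

The term $\binom n2$ in Janzing's bound cannot be lowered, while the term $n\log_2 n$ can be replaced by a constant. An unknown causal order multiplies the number of distinguishable models by $n^{(1-o(1))n}$, yet it adds only a bounded amount to the VC dimension. The reason is that a shattered family of at least $\binom n2$ tests nearly fixes the order through its conditioning sets.

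We have not decided whether $\kappa=0$, and the proof gives no useful numerical bound on it. By monotonicity, $\kappa=0$ holds exactly if $h_n=\binom n2$ for every $n$, so one finite example would refute it. Our argument does not cover hidden variables or tests of independence between sets of variables.
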